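\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\wdist}{\mathsf{w}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Learning High-dimensional Simplices in Noisy Regimes:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

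\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a simplex in $\R^K$ from uniform samples observed in
Gaussian noise of unknown variance. The main theorem of \citet{saberi2025}
asserts that $\tO(K^2/\eps^2)\,e^{\cO(K/\SNR^2)}$ samples give total variation
(TV) error $\eps$, where $\SNR$ is the signal-to-noise ratio. As stated, this is
false: we show that $\Omega(K^3/(\SNR\,\eps^2))$ samples are necessary, which is
$\Omega(K^{5/2}/\eps^2)$ at $\SNR=\sqrt K$. We give a short proof that
$\tO\big(K^2/\eps+K^3/(\SNR\,\eps^2)\big)\,e^{\cO(K/\SNR^2)}$ samples suffice.
This yields the asserted TV bound in every regime of $K$ and $\SNR$ in which it
is true. The proof applies one Vapnik--Chervonenkis inequality and then compares
two simplices one facet at a time. It needs no bounding ball, covering, density
selection or Fourier analysis.
\end{abstract}

\noindent\textbf{Keywords:} Simplex Learning, Gaussian Noise, Sample Complexity,
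Minimum Distance Estimation, Minimax Lower Bounds

\section{Introduction}\label{sec:intro}

When each data point is a random mixture of $K+1$ unknown sources, the data fill
a simplex, and finding the sources means finding that simplex. This is the usual
model for unmixing in hyperspectral imaging and in the study of heterogeneous
tissues. In its noisy form, one observes
\[
 y_k=V\phi^{(k)}+\sigma z_k,\qquad k=1,\dots,n .
\]
The columns of $V\in\R^{K\times(K+1)}$ are the vertices of an unknown simplex
$\cS_T$, the weights $\phi^{(k)}$ are uniform Dirichlet vectors, and the $z_k$
are standard Gaussian vectors. All these vectors are independent, and $\sigma$
is unknown.

The main theorem of \citet{saberi2025}, which extends \citet{saberi2023}, states
that a well-shaped simplex can be learned to TV or $\ell_2$ error $\eps$ from
\begin{equation}\label{eq:claim}
 n=\tO\big(K^2/\eps^2\big)\cdot e^{\cO(K/\SNR^2)}
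\end{equation}
samples. Here $\SNR=\operatorname{diam}(\cS_T)/(K\sigma)$, the constants may
depend on two shape parameters, and $\tO$ hides logarithmic factors.

\medskip
\textbf{Our Results}: The theorem cannot be proved in its stated generality,
because it is false. We give a simple proof of a corrected theorem and show that
the correction is needed. Theorem~\ref{thm:main} and Corollary~\ref{cor:main}
show that TV error $\eps$ is reached with
\begin{equation}\label{eq:ours}
 n=\tO\Big(\frac{K^2}{\eps}+\frac{K^3}{\SNR\,\eps^2}\Big)\cdot e^{\cO(K/\SNR^2)}
\end{equation}
samples. Theorem~\ref{thm:lower} shows that $\Omega(K^3/(\SNR\,\eps^2))$ samples
are necessary. The consequences for \eqref{eq:claim} are as follows.
\begin{itemize}
\item In TV distance, \eqref{eq:claim} holds for $\SNR=\Omega(K)$ and for
$\SNR=\cO(\sqrt{K/\log K})$. It fails for $\SNR\asymp K^a$ with $1/2\le a<1$. In
any regime where it holds, it follows from \eqref{eq:ours}.
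\item For the $\ell_2$ distance between densities, \eqref{eq:claim} fails. The
correct power of $\eps$ is $\eps^{-4}$.
\item For the root-mean-square error of the vertices relative to the diameter,
\eqref{eq:claim} holds as written at every $\SNR$. This is a different loss from
the two above.
\end{itemize}

\subsection{Related Work}

We first discuss guarantees for this problem, and then the sources of our
techniques.

Without noise, \citet{anderson2013} gave a polynomial-time algorithm, and
\citet{najafi2021} showed that the smallest enclosing simplex succeeds with
$\tO(K^2/\eps)$ samples. Bound \eqref{eq:ours} reduces to that rate at
$\sigma=0$. With noise, the closest work is \citet{saberi2023,saberi2025}, and we
know of no other argument for \eqref{eq:claim}. They confine the simplex to a
ball, cover the ball, select a noisy density from the resulting finite list, and
remove the noise by Fourier analysis. The error is in the last stage (see
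Section~\ref{sec:lower}). We neither use nor dispute their intermediate result
on learning the noisy density.

\citet{wu2021} study likelihood methods for noisy simplices, and
\citet{brunel2018} treat general convex supports. \citet{chakraborty2026} obtain
parametric rates for mixtures of noisy polytopes in fixed dimension.
\citet{li2026} analyze a minimum-volume estimator under bounded noise of size
$\cO(\eps^2/K)$, and give a two-point lower bound of order $n^{-1/2}$ under
Gaussian noise.

Our estimator is a minimum distance estimator in the tradition of
\citet{yatracos1985} and \citet{donoho1988}. That the third moment reveals a
simplex is due to \citet{anderson2013}; Lemma~\ref{lem:coarse} is a version of
their observation that tolerates an unknown noise variance. Exponential
reweighting of data is familiar in independent component analysis
\citep{yeredor2000,goyal2014}. In the robust learning of cubes, \citet{jia2023}
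observed that moment estimates are too coarse for TV distance and refined them
geometrically. Our analysis has the same two stages. The lower bound uses the
method of \citet{assouad1983}.

Section~\ref{sec:prelim} fixes notation and outlines the method.
Section~\ref{sec:upper} states the upper bound and its lemmas, and
Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:conc}
concludes. The proofs are in the appendices.

\section{Preliminaries and Summary of Method}\label{sec:prelim}

Let $K\ge1$ and $d=K+1$. All simplices have positive volume. We write $f_\cS$ for
the uniform density on $\cS$, and $Q_{\cS,\sigma}$ for the law of one noisy
sample. The TV distance between two uniform laws is
\begin{equation}\label{eq:tv}
 \TV(\cS,\cS')=1-\frac{\Vol(\cS\cap\cS')}{\max\{\Vol\cS,\Vol\cS'\}} .
\end{equation}
The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and the
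Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute
constants that may change from line to line.

\begin{definition}[Isoperimetricity; \citealp{najafi2021}]
Let $\mathcal A_{\max}$ be the largest facet area of $\cS$ and
$\mathcal L_{\max}$ its diameter. The simplex is
$(\underline\theta,\bar\theta)$-isoperimetric if
$\mathcal L_{\max}\le\underline\theta K\Vol(\cS)^{1/K}$ and
$\mathcal A_{\max}\le\bar\theta\Vol(\cS)^{1-1/K}$.
\end{definition}

\begin{definition}[Noise level]
Let $\lambda_0,\dots,\lambda_K$ be the barycentric coordinates of $\cS$, viewed
as affine functions on $\R^K$, and put $\ell_i=K\lambda_i$. The noise level of
the pair $(\cS,\sigma)$ is $\nu(\cS,\sigma)=\sigma\max_i|\nabla\ell_i|$.
\end{definition}

Since $1/|\nabla\lambda_i|$ is the $i$th altitude,
$\nu=\sigma\mathcal A_{\max}/\Vol(\cS)$. An isoperimetric simplex therefore has
\begin{equation}\label{eq:nu}
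 \nu(\cS,\sigma)\le\underline\theta\,\bar\theta/\SNR .
\end{equation}

\begin{definition}[Wedge distance]
A wedge is a set $\{f>0,\,g>0\}$, where $f,g$ are affine functions on $\R^K$,
possibly constant. For probability measures $P,Q$, let
$\wdist(P,Q)=\sup_F|\sqrt{P(F)}-\sqrt{Q(F)}|$, the supremum being over all wedges.
\end{definition}

We use two groups of textbook facts.

\medskip
\textbf{The Dirichlet law.} A uniform Dirichlet vector $\phi\in\R^d$ is a vector
of independent standard exponentials divided by its sum, and it is independent of
that sum. For $a\in\R^d$ with power sums $p_k=\sum_ja_j^k$, the first three
cumulants of $\langle a,\phi\rangle$ are
\begin{equation}\label{eq:cum}
 \frac{p_1}{d},\qquad \frac{p_2-p_1^2/d}{d(d+1)},\qquad
 \frac{2\,(p_3-3p_1p_2/d+2p_1^3/d^2)}{d(d+1)(d+2)} .
\end{equation}
Fix $i$. The variable $U=K\phi_i$ has density $(1-x/K)^{K-1}$ on $[0,K]$, mean at
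most $1$ and variance at least $1/12$. It is independent of
$(\phi_j/(1-\phi_i))_{j\ne i}$, which is again uniform Dirichlet. Hence
\begin{equation}\label{eq:split}
 K\langle a,\phi\rangle=b+\Big(a_i-\frac bK\Big)U+rT,\qquad
 b=\sum_{j\ne i}a_j,\quad
 r=\bigg(\frac Kd\sum_{j\ne i}\Big(a_j-\frac bK\Big)^2\bigg)^{1/2}.
\end{equation}
Here $T=(1-\phi_i)T_0$, where $T_0$ is independent of $U$ and has mean $0$ and
variance $1$. The term $rT$ is absent if $r=0$.

\medskip
\textbf{Borell's inequality} (\citealp{borell1974}; see
\citealp[Theorem~2.4.6]{brazitikos2014}). If $\zeta$ is an affine function of a
log-concave random vector, then $\|\zeta\|_p\le Cp\|\zeta\|_1$ for all $p\ge1$.
Summing the exponential series shows that, when $\|\zeta\|_2\le c$,
\begin{equation}\label{eq:taylor}
 \E e^{2|\zeta|}\le2,\qquad \|e^\zeta-1-\zeta\|_2\le C\|\zeta\|_2^2,\qquad
 \big|\log\E e^\zeta-\E\zeta-\tfrac12\Var\zeta\big|\le C\|\zeta\|_2^3 .
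\end{equation}

\subsection{Formal Problem Definition}

Given $\eps,\delta\in(0,1)$ and $n$ independent samples from $Q_{\cS_T,\sigma}$,
we must return a simplex $\widehat\cS$ such that
$\TV(\widehat\cS,\cS_T)\le\eps$ with probability at least $1-\delta$. The
estimator is told neither $\sigma$ nor the shape parameters. Only the sample size
is at issue, and we make no claim about running time.

\subsection{Summary of Our Method}

\textbf{Upper bound.} Wedges have VC dimension $\cO(K)$, so we can fit the data to
wedge distance $\eta\approx\sqrt{K/n}$. The noise blurs each facet over a layer of
probability about $\nu$. The wedge distance controls probabilities of that size to
within $\eta\sqrt\nu+\eta^2$, and we show that it locates the facet equally well.
Adding over the facets gives TV error about $K\eta\sqrt\nu+K\eta^2$, which is
\eqref{eq:ours}.

\medskip\noindent
\textbf{Lower bound.} We apply about $K^2/16$ commuting shears to a regular
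simplex. Each shear slides parallel chords along themselves, so detecting it is a
one-dimensional location problem.

\section{Statistical Learning of Noisy Simplices}\label{sec:upper}

The argument has three stages.

(\textit{Fitting Wedge Probabilities}): We choose a pair $(\cS,\sigma)$ that agrees
with the data on all wedges. This is the only stage that involves the sample.

(\textit{Matching the Facets}): Low-order moments pair each fitted facet with a
true one. An exponential weight concentrated near the facet then sharpens the
match.

(\textit{Recoverability from Noise}): We add up the errors of the $K+1$ facets.

\subsection{Fitting Wedge Probabilities}

\begin{theorem}[Vapnik and Chervonenkis; see \citealp{boucheron2005}, Theorem 5.1]
\label{thm:vc}
Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Consider a
class of sets that induces at most $\Pi$ subsets of any $2n$ points. With
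probability at least $1-\delta$, every set $F$ in the class satisfies
\[
 P(F)-P_n(F)\le2\sqrt{P(F)\,\big(\log\Pi+\log(4/\delta)\big)/n}.
\]
The same statement holds with $P$ and $P_n$ interchanged.
\end{theorem}

Halfspaces have VC dimension $d$, so Sauer's lemma gives $\Pi\le(2n+1)^{2d}$ for
wedges. Also $\sqrt p-\sqrt q\le(p-q)/\sqrt p$ for $p>q\ge0$. So, with probability
at least $1-\delta$,
\begin{equation}\label{eq:event}
 \wdist(Q_{\cS_T,\sigma},P_n)\le\eta_n:=2\sqrt{\big(2d\log(2n+1)+\log(8/\delta)\big)/n}.
\end{equation}

\textbf{The estimator.} Among all pairs $(\cS,\sigma)$ with
$\wdist(Q_{\cS,\sigma},P_n)\le\eta_n$, choose one whose noise level is within $1/n$
of the infimum. Let $\widehat\cS$ be its simplex, or any simplex if there is no
such pair.\footnote{The proof applies to every such choice. For a measurable
choice, take the first admissible pair in an enumeration of the pairs with
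rational parameters, and double the threshold. Only the constants change.}

\subsection{Matching the Facets}\label{sec:match}

In this subsection, $(\cS,\sigma)$ and $(\cS',\sigma')$ are any two pairs with
noise levels at most $s>0$ and with
$\wdist(Q_{\cS,\sigma},Q_{\cS',\sigma'})\le\eta$. We name them so that
$\sigma\le\sigma'$. Put
\[
 B(s)=(2+Ks^2)\,e^{s^2}\le 2e^{2Ks^2}.
\]
Here and in Appendices~\ref{app:lemmas} and~\ref{app:recover}, both $x\lesssim y$
and $x=O(y)$ mean $|x|\le B(s)^Cy$. A quantity is \emph{small} if it is at most
$B(s)^{-C}$ for a sufficiently large absolute $C$. We assume that $K\eta^2$ is
small.

Let $v_j$ and $v_j'$ be the vertices of the two simplices. With one Dirichlet
vector $\phi$ and one independent standard Gaussian vector $Z$, set
\[
 X=\sum_j\phi_jv_j,\quad X'=\sum_j\phi_jv_j',\quad Y=X+\sigma Z,\quad
 Y'=X'+\sigma'Z,\quad M_{ij}=\lambda_i(v_j').
\]
Then $\ell_i=\sum_jM_{ij}\ell_j'$. Our aim is to show that $M$ is close to the
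identity.

\begin{lemma}[From Wedges to Expectations]\label{lem:wedge}
Let $f$ and $h$ be affine.
\begin{itemize}
\item[(a)] If $g$ is one of $h,h^2,h^3,e^h$, then
$|\E(fg)(Y)-\E(fg)(Y')|\le C\eta\sqrt N$. Here $N$ is the larger of the
expectations of $(1+|f|^3)(|g|+|g|^3)$ at $Y$ and at $Y'$.
\item[(b)] If one of $\|f(Y)\|_2$ and $\|f(Y')\|_2$ is $\lesssim1$, then both are,
and the first four cumulants of $f(Y)$ and $f(Y')$ differ by $O(\eta)$. The same
holds for the covariance of two such functions.
\end{itemize}
\end{lemma}

\begin{lemma}[Coarse Matching]\label{lem:coarse}
The vertices of $\cS'$ can be numbered so that, for every $i$, the three numbers
$M_{ii}-1$, $\sum_{j\ne i}M_{ij}$ and $\sum_{j\ne i}M_{ij}^2$ are $O(\eta)$.
\end{lemma}

Fix this numbering. Applying \eqref{eq:split} to row $i$ of $M$ gives
\begin{equation}\label{eq:xi}
 \ell_i(X)=U,\qquad \ell_i(X')=U+\xi,\qquad \xi=b_i+\alpha_iU+r_iT,\qquad
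 \alpha_i=O(\eta).
\end{equation}
We call $b_i$ the \emph{offset} and $r_i$ the \emph{slope} of the $i$th facet of
$\cS'$ relative to that of $\cS$. Let $\rho=\max_i(|b_i|+r_i)$. Then
$\sum_{j\ne i}M_{ij}^2\le2\rho^2$, and Lemma~\ref{lem:coarse} gives
$\rho\lesssim\sqrt\eta$.

\begin{lemma}[Fine Matching]\label{lem:fine}
We have $\rho\lesssim\eta\sqrt s+\eta^2$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Recoverability from Noise}

\begin{theorem}[Learning a Simplex from Noisy Samples]\label{thm:main}
Let $\cS_T$ be any simplex in $\R^K$, let $\sigma\ge0$, and put
$\nu=\nu(\cS_T,\sigma)$. With probability at least $1-\delta$,
\[
 \TV(\widehat\cS,\cS_T)\le B(\nu)^C\big(K\eta_n\sqrt\nu+K\eta_n^2\big).
\]
On the same event, if $B(\nu)^C\sqrt K\,\eta_n\le\eps\le1$, the vertices
$\widehat v_j$ of $\widehat\cS$ can be matched with the vertices $v_j$ of $\cS_T$
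so that
$\big(\frac1d\sum_j|\widehat v_j-v_j|^2\big)^{1/2}\le\eps\,\mathcal L_{\max}(\cS_T)$.
\end{theorem}

\begin{corollary}[Sample Complexity]\label{cor:main}
For $(\underline\theta,\bar\theta)$-isoperimetric simplices, the sample size
\eqref{eq:ours} gives TV error at most $\eps$. So does the sample size
\eqref{eq:claim} if $\SNR=\Omega(K)$ or $\SNR=\cO(\sqrt{K/\log K})$. At every
$\SNR$, the sample size \eqref{eq:claim} gives root-mean-square vertex error at
most $\eps\mathcal L_{\max}$.
\end{corollary}

Both are proved in Appendix~\ref{app:recover}. The factor $B(\nu)^C$ can be far
below $e^{\cO(K/\SNR^2)}$: at constant $\SNR$ it is polynomial in $K$.

The $\ell_2$ distance between densities needs no separate argument. Since
$\|f_\cS-f_{\cS'}\|_2^2=\Vol(\cS\triangle\cS')/(\Vol\cS\cdot\Vol\cS')$, formula
\eqref{eq:tv} gives
\begin{equation}\label{eq:l2}
 \TV(\cS,\cS')\le\Vol(\cS)\,\|f_\cS-f_{\cS'}\|_2^2\le
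 \frac{2\TV(\cS,\cS')}{1-\TV(\cS,\cS')}.
\end{equation}
At unit volume, $\ell_2$ error $\eps$ is therefore equivalent to TV error of order
$\eps^2$.

\section{Non-asymptotic Impossibility Results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $\sigma\ge0$ and $0<\eps\le c$. There is a finite family of
$(2,8)$-isoperimetric simplices, with equal volumes and with diameters in $[1,2]$,
that has the following property. If
\[
 n\le c\Big(\frac{K^{3/2}}{\eps}+\frac{K^4\sigma}{\eps^2}
 +\frac{K^5\sigma^2}{\eps^2}\Big),
\]
then every estimator, even one that knows $\sigma$, has TV error above $\eps$ with
probability at least $1/3$ on some member of the family.
\end{theorem}

The proof is in Appendix~\ref{app:lower} and does not depend on the upper bound.
For $K\ge3$, the theorem implies the lower bound
$\Omega(K^3\sigma^2/\eps^2+K/\eps)$ of \citet{saberi2025}.

On this family $\SNR\asymp1/(K\sigma)$, so the middle term has order
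$K^3/(\SNR\,\eps^2)$. Take $\SNR\asymp K^a$ with $1/2\le a<1$. The exponential in
\eqref{eq:claim} is then bounded, while $\Omega(K^{3-a}/\eps^2)$ samples are
necessary. Hence \eqref{eq:claim} is false in TV distance. More generally, it can
hold on this class only in regimes where
$K/\SNR\le\tO(1)\,e^{\cO(K/\SNR^2)}$, and in those regimes it follows from
\eqref{eq:ours}.

Rescaling to unit volume changes neither $\SNR$ nor the shape parameters. By
\eqref{eq:l2}, $\ell_2$ error $\eps$ then requires
$\Omega(K^3/(\SNR\,\eps^4))$ samples. So \eqref{eq:claim} fails for that loss too.

The faulty step in \citet{saberi2025} is already visible for $K=1$. Their Fourier
argument needs $f_\cS-f_{\cS'}$ to keep a fixed share of its energy in a fixed band
$[-\alpha,\alpha]$, however close the two simplices are. For $\cS=[0,1]$ and
$\cS'=[h,1+h]$, the energy is $2h$ and the Fourier transform is bounded by $2h$.
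The share is thus at most $C\alpha h$, which tends to zero with $h$.

\section{Conclusions}\label{sec:conc}

A noisy simplex can be learned by fitting the probabilities of wedges, and the fit
can be analyzed one facet at a time. For well-shaped simplices with
$\sqrt K\le\SNR\le K/\eps$, our two bounds show that the sample complexity in TV
distance is $K^3/(\SNR\,\eps^2)$ up to logarithmic factors. The noiseless bound
$\tO(K^2/\eps)$ is therefore reached only when $\SNR$ is about $K/\eps$, rather
than $\sqrt K$. We have not determined the exact rate outside this range, nor
whether it can be attained in polynomial time.

\appendix

\section{Proofs for Statistical Learning of Noisy Simplices}\label{app:lemmas}

Throughout, let $\tau_i=(\sigma'^2-\sigma^2)|\nabla\ell_i|^2\ge0$. This is the
excess noise variance of $\ell_i(Y')$ over $\ell_i(Y)$.

\begin{proof}[Proof of Lemma~\ref{lem:wedge}]
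(a) Write $f_+g_+=\int_0^\infty\!\int_0^\infty\mathbf 1\{f>x,\,g>y\}\,dx\,dy$. The
set in the integrand is a wedge or a disjoint union of two wedges. By Markov's
inequality, its probability under either law is at most $N/((1+x^3)(y+y^3))$. Since
$|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$, its two probabilities differ by at
most
\[
 4\eta\sqrt N\,(1+x^3)^{-1/2}(y+y^3)^{-1/2}.
\]
This is integrable over $x,y>0$. The other three sign combinations are treated in
the same way.

(b) Scale $f$ so that the larger of its two $L^2$ norms is $1$. The vector
$(\phi,Z)$ is log-concave, so Borell's inequality bounds the moments of $f(Y)$ and
$f(Y')$ up to order $12$ by an absolute constant. By (a) with $g=1,f,f^2,f^3$,
their first four moments differ by at most $C\eta$. In particular, the smaller norm
is at least $1/2$. Now undo the scaling. The claim for covariances follows by
polarization.
\end{proof}

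\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $a$ be row $i$ of $M$, with power sums $p_k$, so that
$\ell_i(X')=K\langle a,\phi\rangle$. Since $\E\ell_i(Y)^2\le2+s^2$,
Lemma~\ref{lem:wedge}(b) applies to $\ell_i$. Gaussian noise changes only the second
cumulant. With $\gamma=d(d+1)/K^2\in[1,6]$, formulas \eqref{eq:cum} give in turn
\begin{equation}\label{eq:p}
 p_1=1+O(\eta),\qquad p_2=1-\gamma\tau_i+O(\eta),\qquad
 p_3=1-\tfrac3d+\tfrac3d\,p_2+O(\eta).
\end{equation}

We claim that $\max_ja_j\ge1-O(\eta)$. Suppose $d\ge3$. Since $p_2\le1+O(\eta)$,
the last equation gives $p_3\ge p_2-O(\eta)$. Since $p_2\ge p_1^2/d$, it also gives
$p_3\ge\frac13-O(\eta)$. Hence $\max_ja_j\ge p_3/p_2\ge1-O(\eta)$. If $d=2$, then
$\ell_i(X')$ is uniform on an interval and has fourth cumulant $-(a_0-a_1)^4/120$.
So $|a_0-a_1|=1+O(\eta)$, and the claim follows from $p_1=1+O(\eta)$.

Let $j(i)$ be a maximizing index. The claim and the middle equation of
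\eqref{eq:p} give
\[
 a_{j(i)}=1+O(\eta),\qquad \tau_i+\sum_{j\ne j(i)}a_j^2\lesssim\eta .
\]
The first equation then gives $\sum_{j\ne j(i)}a_j=O(\eta)$.

It remains to show that $i\mapsto j(i)$ is injective. Suppose $j(i)=j(k)$ with
$i\ne k$, and let $f=\ell_i-\ell_k$. Rows $i$ and $k$ of $M$ are then
$O(\sqrt\eta)$ apart, so $\Var f(X')\lesssim\eta$. Lemma~\ref{lem:wedge}(b) gives
\[
 2/\gamma=\Var f(X)\le\Var f(X')+2\tau_i+2\tau_k+O(\eta)\lesssim\eta ,
\]
which is impossible for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Assume $\rho>0$. We weight the samples by $e^{-u\ell_i}$ for $t\le u\le6t$, where
\[
 t=\min\{\kappa/\rho,\ 100+1/s\}.
\]
Here $\kappa=B(s)^{-C}$ is small. The constants up to and including
\eqref{eq:offset} do not depend on it. We fix $\kappa$ first and the smallness
threshold for $\eta$ afterwards. Then $\rho\lesssim\sqrt\eta$ ensures $t\ge100$.

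\medskip\noindent\textbf{Step 1: the weights.}
Fix $i$ and use the notation of \eqref{eq:xi}. Let $\E_u$ denote expectation when
the law of $\phi$ is reweighted by $e^{-uU}$ and normalized. This law is
log-concave, and under it $T_0$ keeps its distribution and stays independent of
$U$. The density of $U$ lies between $1-x$ and $1$ on $[0,\infty)$, so
\begin{equation}\label{eq:weight}
 \frac1{2u}\le\E e^{-uU}\le\frac1u,\qquad \E_uU^2\le\frac4{u^2},\qquad
 m_u:=\E_u(1-\phi_i)^2\in[0.9,1].
\end{equation}
Thus $u\xi$ has $L^2$ norm $O(\eta+t\rho)$ under $\E_u$. This is small, so
\eqref{eq:taylor} applies to $-u\xi$. In particular,
$\E_ue^{-u\xi}\in[\frac12,2]$.

The weight $e^{-u\ell_i(Y)}$ factors into a function of $\phi$ and a function of
$Z$. The second factor has mean $\exp(u^2\sigma^2|\nabla\ell_i|^2/2)$ and shifts
$Z$ by $-u\sigma\nabla\ell_i$. The same holds for $Y'$ with $\sigma'$. From
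$\ell_i=\sum_jM_{ij}\ell_j'$ we get
\begin{equation}\label{eq:shift}
 t\sigma|\nabla\ell_i|\le t\sigma'|\nabla\ell_i|\le ts\,(2+\sqrt{2K}\rho)\le3+200s .
\end{equation}
So these means and shifts are $\lesssim1$. Put $\Lambda_u=\E e^{-u\ell_i(Y)}$ and
$\Lambda_u'=\E e^{-u\ell_i(Y')}$. We conclude that
\begin{equation}\label{eq:Lambda}
 1/t\lesssim\Lambda_u,\Lambda_u'\lesssim1/t,\qquad
 \Lambda_u'/\Lambda_u=e^{u^2\tau_i/2}\,\E_ue^{-u\xi}.
\end{equation}

\medskip\noindent\textbf{Step 2: the offsets.}
Let $u\in\{t,2t\}$. Lemma~\ref{lem:wedge}(a) with $f=1$ and $g=e^{-u\ell_i}$ gives
$|\Lambda_u-\Lambda_u'|\lesssim\eta/\sqrt t$. Hence
$\log(\Lambda_u'/\Lambda_u)=O(\eta\sqrt t)$. Expanding \eqref{eq:Lambda} by
\eqref{eq:taylor} and \eqref{eq:weight}, we obtain
\[
 -ub_i+\tfrac12u^2(\tau_i+m_ur_i^2)=O\big(\eta\sqrt t+(t\rho)^3\big),
 \qquad u=t,\,2t .
\]
Subtract twice the first equation from the second. The offset cancels, and the left
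side becomes $t^2(\tau_i+(2m_{2t}-m_t)r_i^2)\ge t^2(\tau_i+0.8\,r_i^2)$.
Substituting back gives
\[
 t|b_i|+t^2\tau_i+t^2r_i^2\lesssim\eta\sqrt t+(t\rho)^3 .
\]
This holds for every $i$, and $t|b_i|\le1$. So
$(t\rho)^2\lesssim\eta\sqrt t+\kappa(t\rho)^2$. As $\kappa$ is small, the last term
can be absorbed, and we get
\begin{equation}\label{eq:offset}
 (t\rho)^2+t|b_i|+t^2\tau_i\lesssim\eta\sqrt t\qquad\text{for all }i.
\end{equation}

If $t=\kappa/\rho$, this says $\kappa^2\lesssim\eta\sqrt{\kappa/\rho}$. Then
$\rho\lesssim\eta^2$ and we are done. Otherwise $1/t\le s$. In that case
$|b_i|\lesssim\eta\sqrt s$ and $\sqrt K/t\le\sqrt K s\lesssim1$, and only the slopes
remain.

\medskip\noindent\textbf{Step 3: the slopes.}
Fix $i$ with $r_i>0$. Let $W=r_i^{-1}\sum_{j\ne i}(M_{ij}-b_i/K)\,\ell_j'$, so that
$W(X')=T$. We will see that the weight moves the mean of $W(X')$ by about $tr_i$,
but moves the mean of $W(X)$ much less.

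By Cauchy--Schwarz, $\sigma'|\nabla W|\le\sqrt d\,s\lesssim1$. Thus
$\|W(Y')\|_2\lesssim1$, and Lemma~\ref{lem:wedge}(b) gives
$\|W(X)\|_2\le\|W(Y)\|_2\lesssim1$. By the variance formula in \eqref{eq:cum}, $W$
is a constant plus $\sum_kc_k\ell_k$ with $\sum_kc_k^2\lesssim1$. So
\eqref{eq:offset} bounds the excess noise covariance
$\chi=(\sigma'^2-\sigma^2)\langle\nabla W,\nabla\ell_i\rangle$ by
\begin{equation}\label{eq:chi}
 |\chi|\le\sum_k|c_k|\sqrt{\tau_k\tau_i}\lesssim\sqrt K\,\eta\,t^{-3/2}
 \lesssim\eta/\sqrt t .
\end{equation}

Next, apply \eqref{eq:split} to $W(X)$ and write
$W(X)=\beta_0+\beta_1(U-\E U)+\beta_2\widetilde T$. The three terms are orthogonal,
$\Var U\ge1/12$, and $\E\widetilde T^2=\E(1-\phi_i)^2\ge1/4$. So the coefficients
are $\lesssim1$, and $\E_uW(X)^2\lesssim1$ by \eqref{eq:weight}.
Lemma~\ref{lem:wedge}(b), applied to the mean of $W$ and to its covariance with
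$\ell_i$, gives
\[
 \beta_0=O(\eta),\qquad
 \beta_1\Var U=\Cov(T,U+\xi)+\chi+O(\eta)=r_i\,\E T^2+O(\eta).
\]
Since $\E T^2\le1$, $\E_t\widetilde T=0$ and $|\E_tU-\E U|\le1$, it follows that
\begin{equation}\label{eq:still}
 |\E_tW(X)|\le12\,r_i+O(\eta).
\end{equation}
On the other hand, \eqref{eq:taylor} and \eqref{eq:offset} give
\begin{equation}\label{eq:moves}
 \E_t[Te^{-t\xi}]=\E_t[T(1-t\xi)]+O\big(\eta^2+(t\rho)^2\big)
 =-t\,m_t\,r_i+O(\eta\sqrt t).
\end{equation}

To compare the two, consider the weighted means
$\mu=\E(We^{-t\ell_i})(Y)/\Lambda_t$ and $\mu'=\E(We^{-t\ell_i})(Y')/\Lambda_t'$.
By Step 1,
\begin{equation}\label{eq:mu}
 \mu-\mu'=\E_tW(X)-\frac{\E_t[Te^{-t\xi}]}{\E_te^{-t\xi}}+t\chi .
\end{equation}
For $u\in\{t,3t\}$, the third absolute moments of $W(Y)$ and $W(Y')$ under their
normalized weights are $\lesssim1$. For the Gaussian parts this follows from
\eqref{eq:shift} and $\sigma'|\nabla W|\lesssim1$. For the other parts it follows
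from Borell's inequality, together with
$\E_u[|T|^3e^{-u\xi}]\le(2\E_uT^6)^{1/2}$. So $\mu'=O(1)$, and
Lemma~\ref{lem:wedge}(a) with $f=W$ and $g=e^{-t\ell_i}$ gives
$|\Lambda_t\mu-\Lambda_t'\mu'|\lesssim\eta/\sqrt t$. As
$|\Lambda_t-\Lambda_t'|\lesssim\eta/\sqrt t$ too, we get $\mu-\mu'=O(\eta\sqrt t)$.

Inserting this and \eqref{eq:chi}--\eqref{eq:moves} into \eqref{eq:mu} gives
$0.45\,t\,r_i\le12\,r_i+O(\eta\sqrt t)$. Since $t\ge100$, we conclude that
$r_i\lesssim\eta/\sqrt t\le\eta\sqrt s$.
\end{proof}

\section{Recoverability from Noise}\label{app:recover}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event \eqref{eq:event}. The true pair is then admissible. So the true
and the chosen pair, in some order, satisfy the hypotheses of
Section~\ref{sec:match} with $\eta=2\eta_n$ and $s=\nu+1/n$. We may assume $n\ge K$,
which gives $B(s)\le B(\nu)^C$, and we may assume that $K\eta^2$ is small. If either
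assumption fails, the first claim is trivial and the second is vacuous.

By \eqref{eq:xi}, the event $\ell_i(X')<0$ forces $U\le2(|b_i|+r_i|T_0|)$. The
variable $U$ is independent of $T_0$ and has density at most $1$, so this event has
probability at most $2\rho$. Hence $\Pb(X'\notin\cS)\le2d\rho$.

Let $A=M-I$. Lemma~\ref{lem:fine} gives $\rho\lesssim\eta$, so
$\|A\|_F^2\lesssim K\eta^2$. In particular $\|A\|_F\le1/2$. The columns of $A$ sum
to zero, so $\Tr A=-\sum_ib_i$. The series for $\log\det(I+A)$, with
$|\Tr A^k|\le\|A\|_F^k$ for $k\ge2$, gives
\[
 \frac{\Vol\cS'}{\Vol\cS}=\det M\ge\exp\big(\Tr A-\|A\|_F^2\big)
 \ge1-d\rho-\|A\|_F^2 .
\]
By \eqref{eq:tv}, $1-\TV(\cS,\cS')=\Pb(X'\in\cS)\min\{1,\det M\}$. Therefore
\[
 \TV(\cS,\cS')\le3d\rho+\|A\|_F^2\lesssim K\eta\sqrt s+K\eta^2 .
\]
Since $\sqrt s\le\sqrt\nu+\eta_n$, this proves the first claim.

For the second, $v_j'-v_j=\sum_iA_{ij}(v_i-v_0)$. Cauchy--Schwarz gives
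$\frac1d\sum_j|v_j'-v_j|^2\le\mathcal L_{\max}(\cS)^2\|A\|_F^2$. This is the claim
if the true simplex is $\cS$. If it is $\cS'$, argue in the same way with $M^{-1}$,
using $\|M^{-1}-I\|_F\le2\|A\|_F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\eta_n^2=\tO(K/n)$, and $B(\nu)^C=\cO(1)\,e^{\cO(K/\SNR^2)}$ by
\eqref{eq:nu}. Solving the two bounds of Theorem~\ref{thm:main} for $n$ gives
\eqref{eq:ours} for TV distance and \eqref{eq:claim} for the vertices. The first
exceeds the second by a factor of at most $1+K/\SNR$. This factor is bounded if
$\SNR=\Omega(K)$. If $\SNR=\cO(\sqrt{K/\log K})$, then both $K$ and $1/\SNR$ are at
most $e^{\cO(K/\SNR^2)}$, so the exponential absorbs it.
\end{proof}

\section{Proofs for Non-asymptotic Impossibility Results}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The family.} Identify $\R^K$ isometrically with the hyperplane
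$\{x\in\R^d:\sum_jx_j=1\}$, and let $\Delta=\operatorname{conv}\{e_1,\dots,e_d\}$.
Let $m=\lfloor d/4\rfloor$ and $\zeta=C_1\eps\,m^{-3/2}$, where the absolute
constant $C_1$ is chosen below. For $1\le a,b\le m$ and
$\omega\in\{0,1\}^{m\times m}$, put
\[
 p_a=e_{2a-1}-e_{2a},\qquad q_b=e_{2m+2b-1}-e_{2m+2b},\qquad
 A_\omega=\zeta\sum_{a,b}\omega_{ab}\,p_aq_b^\top ,
\]
and let $\cS_\omega=(I+A_\omega)\Delta$. We have $\mathbf 1^\top A_\omega=0$ and
$A_\omega A_{\omega'}=0$. So $I+A_\omega$ preserves the hyperplane and its volume,
and has inverse $I-A_\omega$.

For $\eps\le c$ we have $\|A_\omega\|_F\le2\zeta m\le1/4$. Thus $\cS_\omega$ has
diameter in $[1,2]$ and altitudes at least $3/4$. Its volume $v=\sqrt d/K!$
satisfies $1\le Kv^{1/K}\le2e$. Hence $\mathcal L_{\max}\le2Kv^{1/K}$ and
$\mathcal A_{\max}\le\frac43Kv\le8v^{1-1/K}$, as required.

\medskip\noindent\textbf{Separation.}
Suppose $\omega$ and $\omega'$ differ in $k_a$ entries of row $a$. Their Hamming
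distance is $d_H=\sum_ak_a$. Since the volumes are equal,
\[
 \TV(\cS_\omega,\cS_{\omega'})=\Pb\Big(\phi+\sum_at_ap_a\notin\Delta\Big),\qquad
 t_a=\zeta\sum_b(\omega_{ab}-\omega'_{ab})\langle q_b,\phi\rangle .
\]
Condition on the last $d-2m$ coordinates of $\phi$. This fixes every $t_a$, and the
first $2m$ coordinates are uniform among nonnegative vectors with some sum $R\le1$.
The shifted point lies in $\Delta$ exactly when, for each $a$, one specified
coordinate of the $a$th pair is at least $|t_a|$. With $D=\sum_a|t_a|$, this has
conditional probability $(1-D/R)_+^{2m-1}\le e^{-mD}$.

Let $N=\zeta\sum_a\sqrt{k_a}$, so that $\zeta d_H/\sqrt m\le N\le C_1\eps$. By
\eqref{eq:cum}, $\E t_a^2=2\zeta^2k_a/(d(d+1))$. Hence $\|mD\|_2\le N$, and Borell's
inequality gives $\E[mD]\ge c_0N$ for an absolute $c_0>0$. Take $C_1=60/c_0$ and
$\eps\le c_0/C_1$. Then
\begin{equation}\label{eq:sep}
 \TV(\cS_\omega,\cS_{\omega'})\ge\E\big[1-e^{-mD}\big]\ge c_0N-\tfrac12N^2
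 \ge\tfrac12c_0N\ge30\,\eps\,d_H/m^2 .
\end{equation}

\medskip\noindent\textbf{A one-dimensional estimate.}
Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $g$ be the uniform density on $[0,l]$
convolved with $\mathcal N(0,\sigma^2)$. We claim that, for $u>0$,
\begin{equation}\label{eq:1d}
 H^2\big(g,g(\cdot-u)\big)\le C\min\Big\{\frac ul,\ \frac{u^2}{l\sigma},\
 \frac{u^2}{\sigma^2}\Big\}.
\end{equation}
The first bound holds before the convolution, which cannot increase $H$. For the
other two, scale to $\sigma=1$. The left side is at most $u^2J/4$, where
$J=\int g'^2/g$ is the Fisher information. By convexity $J\le1$, so it remains to
show $J\le C/l$ for $l\ge1$. Let $\varphi$ and $\Phi$ be the standard normal density
and distribution function. Using the symmetry about $l/2$, and
$\varphi(x-l)\le\varphi(x)$ for $x\le l/2$,
\[
 J=\frac2l\int_{-\infty}^{l/2}
 \frac{(\varphi(x)-\varphi(x-l))^2}{\Phi(x)-\Phi(x-l)}\,dx
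 \le\frac2l\int_{\R}\frac{\varphi(x)^2}{\varphi(|x|+1)}\,dx\le\frac Cl .
\]

\medskip\noindent\textbf{Neighbors are hard to distinguish.}
Suppose $\omega$ and $\omega'$ differ only at $(a,b)$. Condition on all coordinates
of $\phi$ except those of the $a$th pair. Then $\phi$ is uniform on a segment
parallel to $p_a$, of length $l=\sqrt2\,(\phi_{2a-1}+\phi_{2a})$. Since
$A_\omega p_a=A_{\omega'}p_a=0$, its two images are segments of length $l$ on one
line, displaced by $u=\sqrt2\,\zeta|\langle q_b,\phi\rangle|$. The noise orthogonal
to this line is independent of the rest and has the same law in both cases. So
\eqref{eq:1d} bounds the conditional squared Hellinger distance.

The exponential representation of $\phi$ gives
\[
 \E[u/l]=\zeta,\qquad \E[u^2/l]=2\sqrt2\,\zeta^2/d,\qquad
 \E u^2=4\zeta^2/(d(d+1)).
\]
By the joint convexity of $H^2$,
\[
 H^2\big(Q_{\cS_\omega,\sigma},Q_{\cS_{\omega'},\sigma}\big)\le
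 C\min\Big\{\frac{\eps}{K^{3/2}},\ \frac{\eps^2}{K^4\sigma},\
 \frac{\eps^2}{K^5\sigma^2}\Big\}.
\]
For $n$ as in the theorem, the two laws of the whole sample are therefore within TV
distance $\sqrt{nH^2}\le0.1$.

\medskip\noindent\textbf{Assouad's argument.}
Draw $\omega$ uniformly. Given any estimator $\widehat\cS$, let
$\cS_{\widehat\omega}$ be the member of the family nearest to it in TV distance. By
the last bound, each entry of $\widehat\omega$ is wrong with probability at least
$0.45$. So $\E\,d_H(\widehat\omega,\omega)\ge0.45\,m^2$. Since $d_H\le m^2$, we have
$d_H(\widehat\omega,\omega)>0.1\,m^2$ with probability at least $0.35/0.9>1/3$. On
that event, \eqref{eq:sep} gives
\[
 \TV(\widehat\cS,\cS_\omega)\ge\tfrac12\TV(\cS_{\widehat\omega},\cS_\omega)>\eps .
\]
Hence, for at least one $\omega$, the estimator fails with probability at least
$1/3$.
\end{proof}

\end{document}
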